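# GENERAL AGENTS NEED ONLY CUBE-ROOT MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen agent that is near-optimal for every reward must be as large as a model of its world. Online learning has been proposed as a way around this, but the existing guarantee does not count the memory used while learning. We count every bit. For discounted MDPs with $N$ state-action pairs, polynomial horizon and generative access, we construct a general agent with *total memory* $O(N^{1/3+\eta})$, for any fixed $\eta>0$. More generally, for $1/3<a\le1$, memory $O(N^a)$ suffices with $2^{O(N^{(1-a)/2+\eta})}$ simulator calls per decision. The construction rests on a deterministic algorithm that solves MDPs to polynomial accuracy in nearly cube-root space, below the square-root bound obtainable from interior point methods.

## 1 INTRODUCTION

The big world hypothesis holds that agents are far smaller than their environments (Javed & Sutton, 2024). World model theorems show that the behavior of a general agent determines the dynamics (Richens et al., 2025). Anonymous (2026) makes the tension quantitative. With $S$ states and $A$ actions, a frozen general agent needs $\Omega(S^2A)$ bits, whereas an adaptive agent needs no pre-trained information if it interacts for long enough.

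That adaptive agent still holds a whole world model, stored in a history that is not charged to its capacity. The authors note this, and suggest reward-specific methods such as Q-learning, which keep $SA$ numbers. In their household example, $SA=2\times10^{50}$. The question behind their work therefore remains open: *how small can a general agent be when all of its memory is counted?*

We give three results.

- *Small general agents never stop learning.* An accurate agent with far fewer than $S$ bits must draw new experience for nearly every decision (Proposition 1, which is elementary).
- *Cube-root memory suffices for generality.* About $(SA)^{1/3}$ bits suffice in every MDP with polynomial horizon. Memory $M$ and experience $K$ can be traded along $M\log^2K\approx SA$ (Theorem 1).
- *Planning is possible below square-root space.* Optimal values can be approximated deterministically within the same bounds (Theorem 2).

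## 2 PRELIMINARIES

**Environments.** An environment has $S$ states, $A$ actions, an unknown transition kernel $P$ and a discount $\gamma\in(0,1)$. A reward is any function $r(s,a,s')\in[0,1]$. We write $N=SA$ and $H=\lceil1/(1-\gamma)\rceil$.

**Agents.** As in Anonymous (2026), the agent is given the reward and has generative access. We allow simulator calls before every decision, and we charge for all storage.

**Definition 1** (memory-bounded agent). *An agent is a randomized Turing machine with read-only random access to $r$, the current state and the problem parameters. A simulator call on $(s,a)$ returns a fresh sample from $P(\cdot\mid s,a)$. The agent has memory $M$ if its complete configuration always fits in $M$ bits. It has experience $K$ if it makes at most $K$ calls per decision.*

Thus $M$ includes pre-trained weights, stored samples, stored random bits and scratch space.

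**Value functions.** Let $V^\pi$ and $V^*$ be the discounted value of the agent and the optimal value.

**Definition 2** (general agent). *An agent is $\delta$-general if $V^\pi(s)\ge V^*(s)-\delta$ for every $P$, every $r$ and every $s$.*

## 3 MEMORY IN BIG WORLDS

**What is already achievable?** The table omits polylogarithmic factors.

| Method | Memory $M$ | $\log K$ |
|---|---|---|
| Estimating $P$ (Anonymous, 2026) | $S^2A$ | $1$ |
| Q-learning | $SA$ | $1$ |
| Sampled value iteration (Kearns & Singh, 1999) | $S$ | $1$ |
| Depth-first sparse sampling (Kearns et al., 2002) | $H$ | $H$ |
| Interior point method with recomputation | $\sqrt S$ | $\sqrt S$ |
| **Theorem 1**, $k=N^{1/2}$ | $N^{1/2}+H^\eta N^{1/4}$ | $H^\eta N^{1/4}$ |
| **Theorem 1**, $k=N^{1/3}$ | $H^\eta N^{1/3}$ | $H^\eta N^{1/3}$ |

The fifth row combines the iteration bound of Lee & Sidford (2014) with the simulation of parallel depth by space (Borodin, 1977) and the rounding in Appendix B. We have not seen it stated for agents, but we regard it as the bound to beat for long horizons.

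**The planning problem.** It is convenient to fold the discount into the transitions.

**Definition 3** (instance). *An instance $(Q,c)$ assigns to each state-action pair $i$ a reward $c_i\in\mathbb Q$ and a rational row $Q_i\ge0$ with sum at most $1$. The missing mass is the probability of termination. States may have different numbers of actions. The instance has horizon $H$ if every stationary policy, from every state, takes at most $H$ actions in expectation. Values are expected total rewards.*

## 4 THEORETICAL CHARACTERIZATIONS

### 4.1 Agents that stop learning

**Can a small agent learn first and act afterwards?** It cannot, even when the reward is known in advance.

**Proposition 1** (small agents never stop learning). *Let $S\ge3$ and $A\ge2$. There are a reward, a finite family of environments and a set of $S-2$ states with the following property. Suppose that at some fixed time the agent has $M$ bits of memory, and that continuing from this memory has expected regret at most $\delta$ from every state, in every environment of the family. Then, for a uniform environment and a uniform state in the set, the agent's next decision uses no simulator call with probability at most $2M/(S-2)+3\delta$.*

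The proof is in Appendix A.

### 4.2 Small adaptive general agents

**Theorem 1** (general agents need only cube-root memory). *Fix $\eta>0$. There is one agent program which, for all $S,A,\gamma$, all $\delta\in(0,1)$ and every integer $1\le k\le N$, is $\delta$-general with*

$$M=\tilde O\big(k+H^\eta\sqrt{N/k}\big),\qquad \log_2K=\tilde O\big(H^\eta\sqrt{N/k}\big).$$

*It uses no offline training and keeps nothing between decisions. In particular, $k=\lceil N^{1/3}\rceil$ gives $M=\tilde O(H^\eta N^{1/3})$. Here $\tilde O$ hides a polynomial in $\log(2NH/\delta)$ that depends on $\eta$.*

Appendix B derives Theorem 1 from the following result, which is proved in Appendix C.

**Theorem 2** (planning in cube-root space). *Fix $\eta>0$. Consider an instance with $N$ pairs, horizon $H$, $b$-bit entries and $\|c\|_\infty\le C$, where $C\ge1$. For any $\xi\in(0,1)$ and integer $1\le k\le N$, a deterministic algorithm with read-only access to the instance outputs $V$ with $\|V-V^*\|_\infty\le\xi$, using*

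$$\text{space }\ \tilde O\big(k+H^\eta\sqrt{N/k}\big)\qquad\text{and time }\ 2^{\tilde O(H^\eta\sqrt{N/k})}.$$

*Here $\tilde O$ hides a polynomial in $\log(2NHCb/\xi)$ that depends on $\eta$.*

**Intuition.** We store the values of about $k$ landmark states and recompute everything else on demand. A recomputation with $D$ sequential stages costs about $D$ bits. Uniformly random landmarks leave paths of $N/k$ states between them, which leads to the square-root bound $k+N/k$. Four ideas reduce $D$ to about $\sqrt{N/k}$.

1. We place the landmarks so that no other state is visited by more than a $1/k$ fraction of trajectories. The optimal flow then lies in a small box.
2. If an affine space meets $[0,1]^n$, about $D$ linear solves find a point in it whose negative part has $\ell_1$ norm $O(n/D^2)$. Plain accelerated projection guarantees only $O(n/D)$. This is the source of the exponent $1/3$.
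3. Trajectories may loop, so the sides of the box are unknown. We obtain them, and repair negative flow, by solving instances with a shorter horizon.
4. Choosing landmarks requires the solution to higher accuracy than the landmarks give back. We follow a path of smoothed instances, along which a Newton step restores the lost accuracy.

### 4.3 Interpretation

Suppose $H$ and $1/\delta$ are polynomial in $N$. Theorem 1 then lowers the memory exponent below every earlier row of the table whenever $A\le S^{1/2-\Omega(1)}$ and $H\ge N^{1/3+\Omega(1)}$. This is the regime of many states, few actions and long horizons.

**Example 1.** In the household of Anonymous (2026), $N=2\times10^{50}$. The leading term of the memory bound falls from $\sqrt S=10^{25}$ to $N^{1/3}\approx6\times10^{16}$. This illustrates the exponent only, since the suppressed factors are large.

### 4.4 Implications of Theorem 1

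**Generality does not require holding a model or a policy.** In the regime above, the agent is at all times too small to store one arbitrary policy. The dynamics revealed by its behavior are read from the simulator as needed.

**What is not settled?** The experience bound is superpolynomial, so Theorem 1 is a possibility result and not a practical algorithm. We also do not prove that $1/3$ is optimal. If $\mathsf L=\mathsf P$, Appendix B gives general agents with $O(\log(NH/\delta))$ memory. Any superlogarithmic lower bound would therefore separate these classes.

## 5 RELATED WORK

**What agents must retain.** Richens et al. (2025), Harwood et al. (2026), Nayebi (2026) and Yamin et al. (2026) show that competent policies or memories carry information about the environment. Anonymous (2026) trades persistent capacity for experience. These works do not bound the working memory sufficient for generality.

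**Small-space computation.** Exact planning is $\mathsf P$-complete (Papadimitriou & Tsitsiklis, 1987). Williams (2025) simulates time $t$ in space $O(\sqrt{t\log t})$, which would give only a square root even for a linear-time planner. Landmarks are classical in reachability (Ullman & Yannakakis, 1991; Barnes et al., 1998). The existence statement in Lemma C.1 follows from approximately stable committees (Jiang et al., 2020), and we supply a small-space construction.

**Optimization.** The exponent $1/3$ appears in interior point methods for unit-capacity flows (Liu & Sidford, 2020; Axiotis et al., 2020), following Mądry (2013). These works inspired Lemma C.2. Their $1/3$-exponent methods solve an $\ell_p$ flow problem in each step, whereas our space bound needs steps that are linear solves. Lemma C.2 is a form of iterative reweighting (cf. Ene & Vladu, 2019), and to our knowledge its rate is new.

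We also use shifted rounding (Saks & Zhou, 1999), reward shaping (Ng et al., 1999), and a variant of the folding construction of Yarotsky (2017).

## 6 CONCLUSIONS

With every bit counted, an adaptive general agent can be about as small as the cube root of an action-value table, in any environment with polynomial horizon.

**Takeaway.** Online experience can replace memory itself, and not only pre-training. An agent that makes this exchange must keep drawing experience for as long as it acts.

## A PROOF OF PROPOSITION 1

Take two absorbing states, good and bad, with reward $1$ exactly on transitions into good. Each other state $s$ has an independent uniform label $X_s\in\{1,2\}$. Action $X_s$ leads to good and all other actions lead to bad. A wrong action costs at least $1$, so it has probability at most $\delta$.

Let $Y$ be the memory. Let $O_s$ be "call" if the agent calls the simulator when deciding at $s$, and its action otherwise. Then $O_s$ depends only on $Y$ and fresh coins. Put $\beta_s=\Pr[O_s\ne\text{call}]$.

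Let $f=0$ on a call, $f=\ln\frac32$ if $O_s=X_s$, and $f=\ln\frac12$ otherwise. Under the product of the marginals of $X_s$ and $O_s$, we have $\mathbb Ee^f\le1$. The Donsker–Varadhan inequality gives

$$I(X_s;Y)\ge I(X_s;O_s)\ge\mathbb Ef\ge\beta_s\ln\tfrac32-\delta\ln3.$$

By independence, $\sum_sI(X_s;Y)\le M\ln2$. Averaging over $s$ proves the claim. ∎

## B PROOF OF THEOREM 1

The planner rereads its input many times, so every read must return the same number although samples are not stored.

**Step 1: a consistent model.** Let $\kappa$ be the largest power of two at most $\delta/(100SH^3)$, and let $m=\lceil4S^2AH^2/\delta\rceil$. At each decision, draw and store $\theta$ uniform in $\{0,\frac1m,\dots,\frac{m-1}m\}$. Define, entry by entry,

$$\hat P=\max\{0,\ \kappa\lfloor P/\kappa-\theta\rfloor\}\in[P-2\kappa,P].$$

For each entry, at most one $\theta$ puts $P/\kappa-\theta$ at distance less than $1/(2m)$ from an integer. So with probability at least $1-\delta/(4H^2)$, every entry of $\hat P$ is recovered by applying the same formula to any estimate with error below $\kappa/(2m)$.

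Round $\gamma$ and $r$ down to multiples of $\kappa$. Set $Q=\hat\gamma\hat P$ and $c_{s,a}=\sum_{s'}\hat P(s'|s,a)\hat r(s,a,s')$. This instance has horizon $H$.

Run Theorem 2 with $\xi=\delta/(10H)$, and output an action maximizing $c_{s,a}+Q_{s,a}V$ at the current state, recomputing entries of $V$ as needed. Let $K_0$ bound the time of this computation.

Answer each read of $\hat P$ using $n_0$ fresh samples. By Hoeffding's inequality and a union bound along the error-free execution, $n_0=O(m^2\kappa^{-2}\log(2K_0H/\delta))$ makes all reads correct, except with a further probability $\delta/(4H^2)$. Sampling needs only $O(\log(Nn_0))$ bits. If the time or space bound is exceeded, output any action. Then $K\le n_0K_0$, and both resource bounds follow.

**Step 2: regret.** Each row of $Q$ is within $3S\kappa$ of the corresponding row of $\gamma P$ in $\ell_1$. Each $c_i$ is within $3S\kappa$ of the true mean reward. Hence the optimal values differ by at most $6SH^2\kappa$, and the computed action values have error at most $12SH^2\kappa+\xi\le\delta/(4H)$.

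The chosen action therefore has optimality gap at most $\delta/(2H)$, except with probability $\delta/(2H^2)$. The gap never exceeds $H$, so its mean is at most $\delta/H$ at every state. The agent is a stationary randomized policy, whose regret is the discounted sum of expected gaps. This is at most $\delta$. ∎

## C PROOF OF THEOREM 2

We prove the following by induction on $j$: for every integer $R_0\ge1$, instances of horizon $R_0^j$ can be solved in space $\tilde O(k+D)$ and time $2^{\tilde O(D)}$, where $D=\sqrt{R_0N/k}$. The hidden polynomial may depend on $j$. The theorem follows with $j=\lceil1/(2\eta)\rceil$ and $R_0=\lceil H^{1/j}\rceil$.

For $j=0$ we have $Q=0$, and the claim is immediate. Assume it for $H'=R_0^{j-1}$, and call that algorithm the *short solver*.

The proof has four steps. **Step 1** fixes conventions and states three tools. **Step 2** uses a short message to improve a lower bound on $V^*$. **Step 3** compresses $V^*$ to high accuracy. **Step 4** finds the compressed form without knowing $V^*$.

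**Notation.** We write $\|\cdot\|$ for the sup norm, $x=x^+-x^-$ for positive and negative parts, and $T$ for the Bellman operator. We use the standard facts that $V^*$ is the unique fixed point of $T$, and that a policy $\pi$ greedy for $V$ satisfies

$$V^\pi\ge V^*-2H\|V-V^*\|.\tag{1}$$

In Steps 1–3 the instance has $N$ pairs and horizon $H=RH'$, for an arbitrary $R\ge1$.

**Step 1: recomputation and three tools.**

A *stage* computes a table of rationals from earlier tables. Tables are never stored. To read one bit, we rerun its stage, which in turn reads bits of earlier tables. Space and the logarithm of time therefore add along each chain of dependencies.

A stage is *elementary* if it has logspace-uniform circuits of polynomial size and polylogarithmic depth. This covers rational arithmetic, iterated sums, comparisons, square roots to a given number of bits, linear systems and orthogonal projections (Cook, 1985; Mulmuley, 1987). Such a stage runs in space polylogarithmic in its input length (Borodin, 1977). A *short stage* is one whose entries are outputs of separate calls to the short solver.

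Each stage below multiplies the bit length of entries by at most $2^{\tilde O(1)}$. A chain contains only $\tilde O(1)$ stages besides the iterations of Lemma C.2, whose outputs are rounded. So all entries have $2^{\tilde O(1)}$ bits, and each elementary stage adds $\tilde O(1)$ to both space and log-time.

For a vector $x$ indexed by pairs, define its divergence by

$$\partial x(s)=\sum_ax_{s,a}-\sum_ix_iQ_i(s).$$

If $x\ge0$ and $\pi(\cdot|s)$ is proportional to $x_{s,\cdot}$ wherever the latter is nonzero, the Bellman equation of $\pi$ gives

$$\langle c,x\rangle=\langle\partial x,V^\pi\rangle.\tag{2}$$

Call an instance *normalized* if $0\le V^*\le1$ and every state has a stop action $\bot$ with zero row and zero reward. Let $G^\pi(s)$ be the expected number of visits to $s$ under $\pi$, starting from $s$.

**Lemma C.1** (landmarks; proof in Appendix C.1). *For any deterministic policy and start distribution, there is a set $B$ of at most $\lceil2k\ln(Nk)\rceil$ states with the following property. For the trajectory stopped on reaching $B$, each state outside $B$ is visited with probability at most $1/k$. The set can be found in space $\tilde O(k)$ and time $2^{\tilde O(1)}$.*

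**Lemma C.2** (nearly nonnegative points; proof in Appendix C.2). *Let $\mathcal X\subseteq\mathbb R^n$ be an affine space, given by rational equations, that meets $[0,1]^n$. For rational $\mu\in(0,1]$, a chain of $O(\mu^{-1/2}\log^2(2n/\mu))$ elementary stages computes $y\in\mathcal X$ with $\|y^-\|_1\le67\mu n$.*

**Lemma C.3** (repair flows; proof in Appendix C.3). *In a normalized instance, one short stage and $O(1)$ elementary stages compute, for each pair $i$, a vector $y^i\ge0$ with $y^i_i=1$ and $\partial y^i\ge0$. Its price*

$$\sigma_i:=2\|\partial y^i\|_1-\langle c,y^i\rangle$$

*is positive. Every deterministic $\pi$ with $V^\pi\ge-1$ satisfies $\sigma_{(s,\pi(s))}G^\pi(s)\le20R$ for all $s$.*

**Step 2: one round of improvement.**

**Lemma C.4.** *Consider a normalized instance, a table $F$ with entries in $[0,2]$, and $\epsilon$ such that $1/\epsilon=\tilde O(1)$ is a positive integer. An encoder that can read a deterministic $\pi$ with $V^\pi\ge-1$ can write a message of $\tilde O(k)$ bits, in space $\tilde O(k)$ and time $2^{\tilde O(1)}$. From this message, the instance and $F$, a decoder computes $V'\le V^*$ with*

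$$\|(V'-F)^+\|_1\ge\|(V^\pi-F-3\epsilon)^+\|_1.$$

*The decoder uses one short stage and $\tilde O(\sqrt{RN/k})$ elementary stages.*

*Proof.* Let $Z=\{s:V^\pi(s)>F(s)+3\epsilon\}$, and let $\omega$ be $V^\pi$ rounded down to multiples of $\epsilon$. If $|Z|\le k$, send $Z$ and $\omega|_Z$. The decoder takes $V'=\omega$ on $Z$ and $V'=0$ elsewhere. Now assume $|Z|>k$.

*The message.* Apply Lemma C.1 with the uniform distribution on $Z$. Start one unit of mass at each state of $Z$ and follow $\pi$ until it reaches $B$ or terminates. Let $h(z)$ be the mass stopped at $z\in B$, so that $\|h\|_1\le|Z|$.

Give each $z\in B$ a total of $\lceil kh(z)/|Z|\rceil$ new *exit actions*, each with zero row and reward $\omega(z)$. There are at most $|B|+k$ of them. They do not change $V^*$, because $\omega\le V^*$. For an exit pair $i$, set $y^i=\mathbf 1_i$, which has price $\sigma_i=2-\omega(z)\in[1,3]$.

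Let $x^*$ count the expected uses of each pair by this mass, with $h(z)$ split equally among the exits at $z$. Then $\partial x^*=\mathbf 1_Z$ and

$$\langle c,x^*\rangle=\sum_{s\in Z}V^\pi(s)-\langle h,V^\pi-\omega\rangle.$$

Let $g$ be $\langle c,x^*\rangle-\langle F,\mathbf 1_Z\rangle$ rounded down to a multiple of $\epsilon$. Thus

$$g\ge\sum_{s\in Z}\big(V^\pi(s)-F(s)-2\epsilon\big).\tag{3}$$

The message lists the exits, $|Z|$ and $g$.

*The affine space.* The decoder considers the equations

$$\partial x=\nu,\qquad\nu+\bar\nu=\mathbf 1,\qquad\langle c,x\rangle-\langle F,\nu\rangle-\rho=g.$$

It uses the coordinates $\sigma_ix_i/L$, $\nu_s/L$, $\bar\nu_s/L$ and $\rho/L$, where $L=20R|Z|/k\ge1$. There are $n\le6N$ coordinates.

The solution with $x=x^*$ lies in $[0,1]^n$. Indeed, for $i=(s,\pi(s))$ with $s\notin B$, Lemma C.1 gives $x^*_i\le|Z|G^\pi(s)/k$, so $\sigma_ix_i^*\le L$ by Lemma C.3. For an exit, $\sigma_ix_i^*\le3|Z|/k$. All other entries of $x^*$ vanish, and $\nu,\bar\nu,\rho$ have entries in $[0,1]$.

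Apply Lemma C.2 with $\mu=\epsilon k/(2680Rn)$. It returns a solution with

$$\mathcal E:=\sum_i\sigma_ix_i^-+\|\nu^-\|_1+\|\bar\nu^-\|_1+\rho^-\le67\mu nL=\epsilon|Z|/2.$$

*Rounding to a policy.* Put

$$\tilde x=x+\sum_ix_i^-y^i+\sum_s\nu_s^-\mathbf 1_{(s,\bot)}.$$

Then $\tilde x\ge0$ and $\partial\tilde x=\nu^++\sum_ix_i^-\partial y^i$. Let $V'$ be the value of the policy proportional to $\tilde x$, stopping where $\tilde x$ vanishes. Then $V'\le V^*\le1$, and Eq. (2) gives

$$\langle c,x\rangle+\sum_ix_i^-\langle c,y^i\rangle=\langle\partial\tilde x,V'\rangle\le\langle\nu^+,V'\rangle+\sum_ix_i^-\|\partial y^i\|_1.$$

Hence $\langle\nu^+,V'\rangle\ge\langle c,x\rangle-\sum_i\sigma_ix_i^-$, and so

$$\langle\nu^+,V'-F\rangle\ge g-\rho^--2\|\nu^-\|_1-\sum_i\sigma_ix_i^-.$$

Since $\nu^+\le\mathbf 1+\bar\nu^-$ and $V'-F\le1$, the left side is at most $\|(V'-F)^+\|_1+\|\bar\nu^-\|_1$. Therefore

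$$\|(V'-F)^+\|_1\ge g-2\mathcal E\ge g-\epsilon|Z|,$$

and Eq. (3) finishes the proof. ∎

**Step 3: compressing the optimal value.**

**Lemma C.5.** *Let $J=\lceil\log_2(8N)\rceil$ and $\zeta\in(0,1)$, with $\log(1/\zeta)=\tilde O(1)$. Suppose an encoder can read a table $\tilde V$ with $\|\tilde V-V^*\|\le\zeta/(32JH)$. Then it can write a summary of $\tilde O(k)$ bits from which a decoder, reading only the summary and the instance, computes $V$ with $\|V-V^*\|\le\zeta$. Both use $\tilde O(k)$ stored bits and $2^{\tilde O(1)}$ evaluations of chains with $\tilde O(1)$ short stages and $\tilde O(\sqrt{RN/k})$ elementary stages.*

*Proof.* Let $\epsilon=1/(16J)$ and let $\pi$ be greedy for $\tilde V$. By Eq. (1), $V^\pi\ge V^*-\epsilon\zeta$.

We maintain $V\le V^*\le V+\Delta$, starting from $V=-HC$ and $\Delta=2HC$. While $\Delta>\zeta$, replace the rewards by $(c_{s,a}+Q_{s,a}V-V(s))/\Delta$ and add stop actions. The resulting instance is normalized, with optimal value $(V^*-V)/\Delta$.

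Until the last paragraph of this proof, values refer to this normalized instance. In it, $U:=V^\pi+\epsilon$ satisfies $V^*\le U\le2$.

We build $W$ with $V^*-\frac12\le W\le V^*$. Start from $W=0$ and define

$$\Psi_l(W)=\|(U-W-4l\epsilon)^+\|_1,\qquad l=0,\dots,J.$$

Suppose $\max_s(U-W)(s)>\frac12$. Then $\Psi_J>\frac14$ and $\Psi_0\le2N$, so some $l<J$ has $\Psi_{l+1}\ge\Psi_l/2$.

Append $l$ to the summary, together with the message of Lemma C.4 for $F=W+4l\epsilon$. The decoder obtains $V'\le V^*$ with $\|(V'-F)^+\|_1\ge\Psi_{l+1}(W)$. Replace $W$ by $\max(W,V')$.

At a state with $V'>F$, the corresponding term of $\Psi_l$ falls from $U-F$ to at most $U-V'$. So $\Psi_l$ falls by at least $\|(V'-F)^+\|_1$, and is at least halved. No other potential increases. After one index has been used $J$ times, $\Psi_J\le\Psi_l\le\frac14$, and the loop stops. There are thus at most $J^2$ rounds.

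Back in the original instance, replace $V$ by $V+\Delta W$ and halve $\Delta$. The total number of rounds is $O(J^2\log(2HC/\zeta))=\tilde O(1)$. The encoder reads $V$ and $W$ by running the decoder on the part of the summary already written. ∎

**Step 4: following a smoothed path.**

Now let $(Q,c)$ be the input instance, with horizon $H=R_0^j$. Take $C$ to be an integer. Put $d=\lceil\log_2(2N)\rceil$ and $\tau=\xi/(dH)$.

*Smoothing.* Define

$$m_\tau(a,b)=\max(a,b)+\frac{((\tau-|a-b|)^+)^2}{4\tau}.$$

Its gradient is a probability vector, and is $(2/\tau)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Define $T_\tau$ by replacing each maximum over actions in $T$ by a balanced binary tree of $m_\tau$'s, of depth at most $d$. Then:

- $0\le T_\tau V-TV\le d\tau/4$.
- The Jacobian $T_\tau'(V)$ is the transition matrix of a randomized stationary policy.
- This Jacobian is $(2d/\tau)$-Lipschitz in $V$, in the $\ell_\infty$ operator norm.

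Integrating the Jacobian gives $T_\tau V-T_\tau W=Q^\pi(V-W)$ for some stationary $\pi$. Every $Q^\pi$ contracts by $1-1/H$ in the sup norm weighted by maximal expected lifetimes. So for $\lambda\in[0,1]$, the map $\lambda T_\tau$ has a unique fixed point $V_\lambda$, and

$$\|V-V_\lambda\|\le H\|V-\lambda T_\tau V\|\quad\text{for all }V.$$

Taking $V=0$, $V=V^*$ and $V=V_{\lambda'}$ in turn yields

$$\|V_\lambda\|\le2HC,\qquad\|V_1-V^*\|\le\xi/4,\qquad\|V_\lambda-V_{\lambda'}\|\le4H^2C|\lambda-\lambda'|.\tag{4}$$

By Taylor's theorem, the Newton step $\mathcal N_\lambda(V)=V-(I-\lambda T_\tau'(V))^{-1}(V-\lambda T_\tau V)$ satisfies

$$\|\mathcal N_\lambda(V)-V_\lambda\|\le\frac{Hd}\tau\|V-V_\lambda\|^2.\tag{5}$$

It takes $\tilde O(1)$ elementary stages.

*The smoothed problem as an instance.* Lemma C.5 applies only to ordinary instances, so we use the identity

$$m_\tau(a,b)=m_{\tau/4}\Big(\max(a,b),\ \frac{a+b}2+\frac\tau4\Big).$$

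To check it, put $z=|a-b|$. If $z\ge\tau/2$, the right side exceeds $\max(a,b)$ by $((\tau/2-z/2)^+)^2/\tau$. Otherwise it exceeds it by $\tau/4-z/2+z^2/(4\tau)$. Both equal $((\tau-z)^+)^2/(4\tau)$.

Apply the identity $q$ times and replace the last smooth maximum by an ordinary one. This approximates $m_\tau$ within $\tau4^{-q}$, using $2q+1$ gates and depth $q+1$. Build an instance $\mathcal J_\lambda$ from the resulting circuits:

- A maximum gate is a state with two deterministic, zero-reward actions leading to its inputs.
- An averaging gate is a state with one action, which pays the additive constant and moves to a uniformly random input.
- The leaf for pair $i$ is a state with one action, with reward $c_i$ and row $Q_i$.
- Each original state has one zero-reward action, which moves to the root of its circuit with probability $\lambda$ and otherwise terminates.

This instance has $N^\sharp=O(Nq)$ pairs and horizon $H^\sharp=(H+1)(d(q+1)+2)$. Put $\zeta=2^{-q}$. On the original states, the optimal value of $\mathcal J_\lambda$ is within $Hd\tau4^{-q}\le\zeta^2$ of $V_\lambda$. Its values at the other states are $1$-Lipschitz functions of these, computable in $\tilde O(1)$ elementary stages.

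Let $J^\sharp=\lceil\log_2(8N^\sharp)\rceil$. Choose $q=O(\log(2NH/\xi))$ so large that $\zeta\le\xi/4$ and

$$\frac{10Hd}\tau\zeta^2\le\frac\zeta{32J^\sharp H^\sharp}.\tag{6}$$

*The algorithm.* Increase $\lambda$ from $0$ to $1$ in steps of $\zeta/(4H^2C)$. Maintain a summary that decodes to the optimal value of $\mathcal J_\lambda$ within $\zeta$. At $\lambda=0$, use $V_0=0$ in place of a decoded table.

To advance to the next value $\lambda'$, restrict the decoded table to the original states. By Eq. (4), it is within $\zeta+\zeta^2+\zeta\le3\zeta$ of $V_{\lambda'}$. Apply $\mathcal N_{\lambda'}$ and evaluate the gates. By Eq. (5), the result is within $10Hd\zeta^2/\tau$ of the optimal value of $\mathcal J_{\lambda'}$.

By Eq. (6), this table can serve as $\tilde V$ in Lemma C.5 for $\mathcal J_{\lambda'}$. Write the new summary and erase the old one. The new decoder reads only the new summary and $\mathcal J_{\lambda'}$, so chains do not lengthen as $\lambda$ advances.

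At $\lambda=1$, output the decoded values of the original states. Their error is at most $\zeta+\zeta^2+\xi/4\le\xi$.

*Resources.* Lemma C.5 is applied with $N^\sharp=\tilde O(N)$ pairs and $R=H^\sharp/H'=\tilde O(R_0)$. Every chain therefore has $\tilde O(D)$ elementary stages and $\tilde O(1)$ short stages.

Each call to the short solver has $\tilde O(N)$ pairs. Its reward bound, bit length and inverse accuracy are $2^{\tilde O(1)}$. By induction it uses space $\tilde O(k+D)$ and time $2^{\tilde O(D)}$.

We store two summaries, and there are $2^{\tilde O(1)}$ values of $\lambda$. The total space is $\tilde O(k+D)$ and the total time is $2^{\tilde O(D)}$. This completes the induction. ∎

### C.1 Proof of Lemma C.1

For a set $B$, let $p_B(s)$ be the probability of visiting $s$ before any visit to $B$, with $p_B=0$ on $B$. Let $Y=\{s:p_B(s)>1/k\}$ and $\Psi(B)=\sum_{s\in Y}p_B(s)$. Suppose $Y\ne\emptyset$. Then $|Y|\le k\Psi(B)$.

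Let $\ell$ be the number of distinct states of $Y$ that the trajectory visits before $B$, so that $\mathbb E\ell=\Psi(B)$. Adding the $t$-th of these states to $B$ removes $\ell-t+1$ of them. Summed over all choices of $z\in Y$, the decrease in $\sum_{s\in Y}p_B(s)$ is therefore $\mathbb E[\ell(\ell+1)/2]\ge\Psi(B)^2/2$.

Since $Y$ can only shrink as $B$ grows, some $z$ satisfies

$$\Psi(B\cup\{z\})\le\Psi(B)-\frac{\Psi(B)^2}{2|Y|}\le\Big(1-\frac1{2k}\Big)\Psi(B).$$

Start from $\Psi(\emptyset)\le N$ and repeatedly add the best $z$. After at most $\lceil2k\ln(Nk)\rceil$ additions, $\Psi\le1/k$, which forces $Y=\emptyset$. Each $p_B(s)$ is obtained from a linear system, so evaluating $\Psi$ is elementary and only $B$ is stored. ∎

### C.2 Proof of Lemma C.2

Vector operations are coordinatewise, and $\sum$ sums over coordinates. Fix $x^*\in\mathcal X\cap[0,1]^n$.

*The iteration.* Given weights $u>0$ and a point $y$, let $z,w>0$ be determined by $z-w=y$ and $zw=\mu u$. Thus $z+w=\sqrt{y^2+4\mu u}$ and $y^-\le w$. Put

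$$p=w/u=\mu/z,\qquad v=\mu+\mu/u.$$

Let $f_u$ be a separable function of $y$ with gradient $vy-p$. Since $dw/dy\in(-1,0)$, its second derivatives lie between $v$ and $v+1/u\le(1+1/\mu)v$.

Start with $u_0=\mathbf 1$. Let $y_t$ minimize $f_{u_t}$ over $\mathcal X$, and let $z_t,w_t,p_t,v_t$ be the associated vectors. Choose any $u_{t+1}$ with

$$z_t+w_t\le u_{t+1}\le2(z_t+w_t).\tag{7}$$

Optimality of $y_t$ and the definitions give

$$\langle p_t,y_t-x\rangle=\sum v_ty_t(y_t-x)\quad(x\in\mathcal X),\qquad\langle p_t,y_t\rangle=\mu n-\sum u_tp_t^2.\tag{8}$$

*A bounded potential.* Take $x=x^*$ in Eq. (8). Using $y(y-x^*)\ge\frac12y^2-\frac12(x^*)^2$ and $(x^*)^2\le x^*$, we obtain

$$\Phi_t:=\langle p_t,x^*\rangle+\sum u_tp_t^2+\tfrac12\sum v_ty_t^2\le\mu n+\tfrac12\langle v_t,x^*\rangle.$$

All three terms of $\Phi_t$ are nonnegative. Since $v_0=2\mu$, we have $\Phi_0\le2\mu n$. Eq. (7) gives $v_{t+1}\le\mu+p_t$, so $\Phi_{t+1}\le\frac32\mu n+\frac12\Phi_t$. Hence, for all $t$,

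$$\Phi_t\le3\mu n,\qquad\|y_t\|_2^2\le6n.\tag{9}$$

*The violation contracts.* Let $E_t=\|w_t\|_1=\langle u_t,p_t\rangle$. By Eq. (7),

$$E_{t+1}\le2\langle y_t,p_{t+1}\rangle+4\langle w_t,p_{t+1}\rangle.$$

For the second term, $w_t\le u_{t+1}$, so Cauchy–Schwarz and Eq. (9) give $\langle w_t,p_{t+1}\rangle\le\sqrt{3\mu nE_t}$.

For the first term, apply Eq. (8) at time $t+1$ with $x=y_t$:

$$\langle y_t,p_{t+1}\rangle\le\mu n+\sum v_{t+1}y_{t+1}(y_t-y_{t+1})\le\mu n+\tfrac14\sum v_{t+1}y_t^2.$$

Since $u_{t+1}\ge|y_t|$, we have $v_{t+1}y_t^2\le\mu(y_t^2+|y_t|)\le\mu(\frac32y_t^2+\frac12)$. By Eq. (9), $\langle y_t,p_{t+1}\rangle\le4\mu n$. Therefore

$$E_{t+1}\le8\mu n+4\sqrt{3\mu nE_t}\le32\mu n+\tfrac12E_t.$$

Also $E_0\le\sqrt{n\Phi_0}\le2n$. At $t=\lceil\log_2(1/\mu)\rceil$ we get $\|y_t^-\|_1\le E_t\le66\mu n$.

*Implementation.* Inductively $u_t\ge\mu$, so $z_t+w_t\ge2\mu$ and $\mu\le v_t\le2$. The map $y\mapsto\sqrt{y^2+4\mu u}$ is $1$-Lipschitz. It therefore suffices to know $y_t$ within $\mu/4$ in $\ell_2$ to choose a rational $u_{t+1}$ satisfying Eq. (7). Projecting the final approximation exactly onto $\mathcal X$ adds at most $\mu n$ to the bound on the violation.

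In the norm $\|x\|_v^2=\sum v_tx^2$, the function $f_{u_t}$ is $1$-strongly convex and $\chi$-smooth, where $\chi$ is the least perfect square at least $1+1/\mu$. The accelerated gradient method on $\mathcal X$ (Nesterov, 2004, Section 2.2) has iterates satisfying

$$\|x_l-y_t\|_v^2\le(1+\chi)(1-\chi^{-1/2})^l\|x_0-y_t\|_v^2.$$

Start from the Euclidean projection of $0$ onto $\mathcal X$, which has $\ell_2$ norm at most $\sqrt n$. Then $l_{\max}=O(\mu^{-1/2}\log(2n/\mu))$ iterations reach $\ell_2$ accuracy $\mu/8$.

Each iteration is a coordinatewise computation followed by a weighted projection, so it is elementary. It is also a $3$-Lipschitz function of the two preceding iterates in the $v$-norm. Computing each iterate to $O(l_{\max})$ bits therefore changes the result by at most $\mu/8$. ∎

### C.3 Proof of Lemma C.3

Fix $i=(s,a)$ and put $\beta=1-1/H'$. A *candidate* is a vector $y\ge0$ with $\partial y=\mathbf 1_s$. By Eq. (2) and $V^*\le1$, every candidate has $2-\langle c,y\rangle\ge1$. Taking $i$ once and then stopping gives a candidate with $y_i>0$.

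For a deterministic policy, let $x'$ be its occupancy from $s$ under the rows $\beta Q$. Then $\partial x'=\mathbf 1_s-e$, where $e=(1-\beta)Q^\top x'\ge0$ is the mass removed by the extra discount, and $\|e\|_1\le1$. Adding $e$ to the stop actions gives a candidate $y\ge x'$ with $\langle c,y\rangle=\langle c,x'\rangle$.

For each bonus $\theta=5\cdot2^{-l}$ with integer $0\le l\le\log_2H$, apply the short solver to $(\beta Q,\ c+\theta\mathbf 1_i)$ with accuracy $1/(2H')$. This instance has horizon $H'$, and by Eq. (1) the greedy policy is $1$-optimal in it. Form that policy's candidate.

Among all the candidates above with $y_i>0$, choose the one minimizing $(2-\langle c,y\rangle)/y_i$, and set $y^i=y/y_i$. The minimum is $\sigma_i>0$.

Now let $\pi$ be deterministic, with $V^\pi\ge-1$ and $\pi(s)=a$. Write $G=G^\pi(s)$, and let $G'\in[1,H]$ be the same quantity under $\beta Q$.

Let $\ell$ be the time of first return to $s$ under $Q$, with $\ell=\infty$ if there is none. Then $\Pr[\ell=\infty]=1/G$. The expected lifetime from $s$ is $G$ times the expected length of an excursion, so $\mathbb E[\ell;\ell<\infty]\le H/G$. Using $1-\beta^\ell\le\ell/H'$,

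$$\frac1{G'}=1-\mathbb E[\beta^\ell;\ell<\infty]\le\frac1G+\frac{H}{H'G}\le\frac{2R}G.$$

One of the bonuses satisfies $5\le\theta G'<10$. For the occupancy $x'$ of $\pi$, Eq. (2) gives $\langle c,x'\rangle=V^\pi(s)-\langle e,V^\pi\rangle\ge-2$. With this bonus, $\pi$ therefore has value at least $3$ at $s$, and the computed policy has value at least $2$.

The computed candidate thus satisfies $1\le2-\langle c,y\rangle\le\theta y_i$. Hence $y_i>0$, and

$$\sigma_i\le\theta\le10/G'\le20R/G.\qquad∎$$
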